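\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
{\theoremstyle{remark}\newtheorem{remark}{Remark}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\GD}{\Gamma_{\mathcal D}}
\newcommand{\GN}{\Gamma_{\mathcal N}}
\newcommand{\dD}{d_{\mathcal D}}
\newcommand{\DN}{\bm{D}_{\mathcal N}}
\newcommand{\vA}{\bm{A}}
\newcommand{\vL}{\bm{L}}
\newcommand{\vphi}{\bm{\phi}}
\newcommand{\Th}{{\bm{\Theta}}}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\Div}{div}
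\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Deep least squares without bounds on the weights]{Deep least-squares methods for elliptic PDEs without bounds on the weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A least-squares loss evaluated at random points can mistake a function that solves an elliptic PDE almost everywhere for the weak solution. We give two ways of removing this defect from the deep first-order system least squares method, and prove error estimates for global minimizers over \emph{all} network parameters.

The first applies to ReLU, logistic and tanh networks of any depth, with bounded measurable coefficients. It truncates the outputs and their derivatives and adds a two-point statistic to the loss. The truncated fields are quasi-optimal in $L^2$, up to a truncation term and a sampling term that is polynomial in the size of the network. This holds on cubes, with polynomial dependence on the dimension, and for Dirichlet problems on Lipschitz domains.

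The second applies to one hidden layer of ReLU$^k$ neurons with piecewise polynomial boundary factors, on finite unions of convex sets. It needs neither truncation nor a penalty, and rests on an inverse inequality valid for arbitrary weights. For piecewise polynomial data, it approximates the loss of all networks at once with small relative error and yields a C\'ea lemma with no sampling term. The number of points is polynomial in the width and the dimension, times the logarithm of the finest scale of the network.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Over the last decade, neural networks have become common trial functions for PDEs; see, for example, \cite{EY,DGM,PINN,Cai20}. The loss in these methods is an integral, which in high dimensions is replaced by an average over random points. Bersetche and Borthagaray \cite{BB} included this replacement in their analysis of a deep first-order system least squares (FOSLS) method. They proved convergence when the parameters are first confined to a ball, whose radius depends on the solution, and the number of points is then taken large enough.

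In \cite[Section 6]{BB} they explain why some restriction is needed. A network can place a steep ramp between the collocation points. Its sampled loss may then vanish while it approximates a discontinuous function unrelated to the solution. They leave open the problem of finding a suitable regularization, and point out that bounds on the weights can obstruct the approximation of solutions with large gradients. In this work we answer that problem with sampled losses that may be minimized over the whole parameter space.

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain, with $\partial\Omega=\GD\cup\GN$ and $|\GD|>0$. We write $\|\cdot\|$ for the $L^2$ norm with respect to $dx/|\Omega|$. Given $f\in L^2(\Omega)$ and bounded measurable coefficients, with $\vA$ symmetric and uniformly positive definite, we consider
\begin{equation}\label{eq:pde}
-\Div(\vA\nabla u)+\bm b\cdot\nabla u+cu=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\GD,\qquad \vA\nabla u\cdot\bm\nu=0\ \text{ on }\GN,
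\end{equation}
and assume that this problem is well posed. The admissible set $\calA$ consists of the pairs $(u,\vphi)\in H^1(\Omega)\times H(\Div;\Omega)$ with $u=0$ on $\GD$ and $\vphi\cdot\bm\nu=0$ on $\GN$. The \emph{jet} of a pair, admissible or not, is the field
\[
Z=(U,V),\qquad U=(u,\nabla u),\quad V=(\Div\vphi,\vphi).
\]
Thus $\|Z\|$ is the norm of $(u,\vphi)$ in $H^1(\Omega)\times H(\Div;\Omega)$. The FOSLS loss is
\[
\calL(u,\vphi)=\|\vphi-\vA\nabla u\|^2+\|\Div\vphi-\bm b\cdot\nabla u-cu+f\|^2=\|\vL Z+F\|^2,
\]
where $\vL$ is a bounded matrix field and $F=(0,f)$. It vanishes at the jet $Z_0$ of the solution $(u_0,\vA\nabla u_0)$. By \cite{Cai94}, there are constants $0<\alpha\le\beta$ such that
\begin{equation}\label{eq:coercive}
\alpha\|Z\|^2\le\|\vL Z\|^2\ \text{ for jets of admissible pairs},\qquad |\vL(x)z|^2\le\beta|z|^2\ \text{ for all }x,z.
\end{equation}

Our first result concerns ReLU, logistic or tanh networks of any depth, with parameters $\Th\in\R^m$ and jets $Z_\Th$. Let a bar denote truncation at height $M$. We penalize the distance from $\ol Z_\Th$ to the jets of admissible pairs, and show that this distance can be estimated from $N$ random \emph{pairs} of points, uniformly in $\Th\in\R^m$. On a cube with one type of boundary condition on each face, a minimizer $\widehat\Th$ of the resulting loss satisfies (Theorem \ref{thm:conv})
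\[
\E\|\ol Z_{\widehat\Th}-Z_0\|^2\le C_{\alpha,\beta}\Big(\inf_{\Th\in\R^m}\|Z_\Th-Z_0\|^2+\|\ol Z_0-Z_0\|^2+(M^2+\|f\|^2)\frac{d^2m^2(m^2+\log N)}{\sqrt N}\Big).
\]
The infimum is taken over all networks, with no bound on the weights and no boundary conditions. The second term involves only the exact solution and tends to zero as $M\to\infty$. We obtain convergence with polynomially many points, without regularity assumptions and without the approximability hypothesis of \cite{BB}. The result extends to Dirichlet problems on Lipschitz domains, with constants that depend on the domain (Theorem \ref{thm:lip}).

Our second result shows that, for one hidden layer of $n$ ReLU$^k$ neurons, a good choice of points makes both the truncation and the penalty unnecessary. On a convex domain, let $h(x)$ be the smallest relative volume of a region that contains $x$ and is cut out by at most two neurons. We prove that every such network $v$ satisfies
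\[
|v(x)|^2\le (Cdn)^{10(k+1)}\,h(x)^{-1}\|v\|^2
\]
(Theorem \ref{thm:inverse}), and its derivatives satisfy the same inequality almost everywhere. This is the counterpart of the local inverse inequality for finite elements. It needs no separation between neurons and allows arbitrary cancellation among them. Moreover, the mean of $1/h$ is at most $3n^2$, although the neurons may cut the domain into exponentially many cells. Sampling according to $1/h$ gives a quasi-optimal estimate for the network itself in $H^1(\Omega)\times H(\Div;\Omega)$ (Theorem \ref{thm:shallow}). Here the domain is a finite union of convex sets, the boundary conditions are imposed by piecewise polynomial factors, and $f$ is bounded. The estimate has an additive sampling term, which vanishes for piecewise polynomial data.

Quadrature failures of neural solvers are documented in \cite{Rivera}, and \cite{Langer} shows that penalties evaluated at finitely many points leave the problem ill posed. The convergence results we know for trainable hidden layers bound or penalize the weights \cite{BB,DBB}, or restrict the minimization to networks with uniformly bounded derivatives \cite{Duan}. The latter constraint is hard to verify (cf. Remark \ref{rem:hard}). Estimates without a sampling term are available for fixed features, through Christoffel sampling \cite{CM,LW} or inverse inequalities for separated neurons \cite{LMX,MSZ}. One can also integrate over the activation regions \cite{Exact}, of which there may be of the order of $n^d$.

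Several of our ingredients have earlier sources. Negative norms enter least-squares methods in \cite{BLP}. For neural networks, they have been evaluated by adversarial networks \cite{MSS} and by random test functions \cite{Marcondes}. The distance to compatible and equilibrated fields is used in data-driven mechanics \cite{KO}. Restriction to random lines and the merging of nearby neurons appear in learning algorithms \cite{CKM,CDGKM}. What is new here is the uniformity over all weights, and the inverse inequality. As in \cite{BB}, we do not analyze the optimization algorithm.

\subsection*{Organization of the paper}
Section \ref{sec:method} describes the regularized method on a cube, and Section \ref{sec:analysis} proves its convergence. Section \ref{sec:general} treats Lipschitz domains and the Deep Ritz method. Section \ref{sec:shallow} contains the inverse inequality and the method for one hidden layer. We close with some remarks in Section \ref{sec:conclusion}. Constants $C$ are absolute, unless a subscript shows a dependence.

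\section{Description of the method}\label{sec:method}

In this section and the next, $\Omega=Q=(0,1)^d$ and $\GD$ is a union of faces. We fix a feedforward architecture $\R^d\to\R^{1+d}$ with $m$ weights and biases, a linear output layer, and ReLU, logistic or tanh activation. Note that $m\ge d$. The output is the pair $(u_\Th,\vphi_\Th)$, which need not satisfy the boundary conditions. Its jet $Z_\Th$ is computed by the chain rule, with $\sigma'(0)=0$ for ReLU. This gives the weak derivatives almost everywhere.

\subsection{The regularized functional}
Given $M\ge1$, we obtain $\ol Z$ from $Z$ by applying $z\mapsto\max\{-M,\min\{z,M\}\}$ to each component. Truncation makes Monte Carlo integration reliable, but a truncated jet is in general no longer a jet. For instance, a steep ramp becomes a field $(g,G)$ in which $g$ nearly jumps and $G$ is small in $L^2$. We penalize exactly this defect.

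Let $\calG=\{(u,\nabla u): u\in H^1(\Omega),\ u=0\text{ on }\GD\}$. This is a closed subspace of $L^2(\Omega)^{1+d}$, and we denote by $\Pi$ the orthogonal projection onto it. By the weak definitions of the divergence and of the normal trace,
\[
\calG^\perp=\{(\Div\vphi,\vphi):\vphi\in H(\Div;\Omega),\ \vphi\cdot\bm\nu=0\text{ on }\GN\}.
\]
Hence the jets of admissible pairs form the space $\calG\times\calG^\perp$. For any square integrable $Z=(U,V)$, we set
\begin{equation}\label{eq:J}
\begin{aligned}
\calR(Z)&=\dist(Z,\calG\times\calG^\perp)^2=\|U\|^2-\|\Pi U\|^2+\|\Pi V\|^2,\\
\calJ(Z)&=\|\vL Z+F\|^2+\calR(Z).
\end{aligned}
\end{equation}
The term $\calR$ does not depend on the coefficients, and it also enforces the boundary conditions.

\subsection{Computational aspects}
We extend a field $Y=(g,G)\colon Q\to\R\times\R^d$ to $\R^d$ by successive reflections. Namely, if $\rho$ is the reflection across a face of $Q$, we require
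\begin{equation}\label{eq:reflect}
(g,G)=\pm(g\circ\rho,\ D\rho\; G\circ\rho),
\end{equation}
with the minus sign for Dirichlet faces and the plus sign otherwise. The extension, still denoted by $Y$, is defined almost everywhere on the torus $\T=(\R/4\mathbb Z)^d$.

Given $T>0$, let $\zeta=(X,r,\xi)$ have independent components, with $X$ uniform in $Q$, $\log r$ uniform in $[-T,T]$, and $\xi$ a standard Gaussian vector in $\R^d$. Writing $X'=X+r\xi$, we define
\begin{equation}\label{eq:H}
H(Y;\zeta)=2Te^{-r^2/2}\Big[\big(rg(X)+\xi\cdot G(X)\big)\big(rg(X')-\xi\cdot G(X')\big)+G(X)\cdot G(X')\Big].
\end{equation}
We will see that the mean of $H$ approximates $\|\Pi Y\|^2$. The method has two steps.
\begin{itemize}
\item Set $T=C_1m^2+\log N$, with $C_1$ a large absolute constant, and draw independent copies $\zeta_1,\dots,\zeta_N$ of $\zeta$.
\item Minimize, over $\Th\in\R^m$, the discrete loss
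\begin{equation}\label{eq:JN}
\calJ_N(\Th)=\frac1N\sum_{i=1}^N\Big(|\vL\ol Z_\Th+F|^2(X_i)+|\ol U_\Th(X_i)|^2-H(\ol U_\Th;\zeta_i)+H(\ol V_\Th;\zeta_i)\Big).
\end{equation}
\end{itemize}
Each term needs the jet of the network at two points and the data at one. There are no boundary points, auxiliary networks or inner maximizations.

\section{Analysis of the method}\label{sec:analysis}

We first show that $\calJ$ is coercive on all square integrable fields. We then bound the bias and the fluctuations of $\calJ_N$ in terms of the architecture alone.

\subsection{Uniform laws of large numbers}
The pseudo-dimension $\mathsf V$ of a class of functions is the VC dimension of their subgraphs. We write $Pg$ for the mean of $g$, and $P_Ng$ for its average over $N$ independent samples. All our classes are jointly Borel in the argument and a finite-dimensional parameter. We use three known results, with $\mathsf V\ge1$.
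\begin{itemize}
\item[(T1)] Consider a class $\{g_a\}$ with $a\in\R^p$. Suppose that $g_a(x)>t$ can be decided, from $a$ and from real inputs that depend only on $(x,t)$, by at most $s$ arithmetic operations, comparisons and exponentials, of which at most $e$ are exponentials. Then $\mathsf V\le Cp(e+1)\big(p(e+1)+s\big)$. See \cite{KM} and \cite[Theorem 8.14]{AB}.
\item[(T2)] If $|g|\le g_*$ for all $g$ in the class, then $\E\sup_g|P_Ng-Pg|\le C(\mathsf V\,Pg_*^2/N)^{1/2}$. See \cite[Theorems 2.6.7 and 2.14.1]{VW}.
\item[(T3)] Let the functions take values in $[0,1]$, and let $\eps,\delta\in(0,1]$ and $\eta\in(0,\frac12]$. If $N\ge C\eps^{-2}\eta^{-1}(\mathsf V\log\frac1\eta+\log\frac1\delta)$, then with probability at least $1-\delta$ we have $|P_Ng-Pg|\le\eps(Pg+\eta)$ for all $g$. See \cite{LLS}.
\end{itemize}

\subsection{Properties of the regularized functional}

\begin{lemma}[coercivity in $L^2$]\label{lem:coercive}
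For every $Z\in L^2(\Omega)^{2+2d}$,
\[
\Big(1+\frac{2+2\beta}{\alpha}\Big)^{-1}\|Z-Z_0\|^2\le\calJ(Z)\le(1+\beta)\|Z-Z_0\|^2.
\]
\end{lemma}
\begin{proof}
Write $Z-Z_0=Z_1+Z_2$, with $Z_1\in\calG\times\calG^\perp$ and $Z_2$ orthogonal to this space. Then $\calJ(Z)=\|\vL(Z_1+Z_2)\|^2+\|Z_2\|^2$, which gives the upper bound. By \eqref{eq:coercive},
\[
\alpha\|Z_1\|^2\le2\|\vL(Z_1+Z_2)\|^2+2\beta\|Z_2\|^2\le(2+2\beta)\calJ(Z),
\]
and the lower bound follows.
\end{proof}

In the next lemma, norms on $\T$ are taken with respect to the normalized measure.

\begin{lemma}[two-point formula]\label{lem:twopoint}
Let $Y\in L^2(Q)^{1+d}$ and $r_0=e^{-T}$. Then
\[
0\le\|\Pi Y\|^2-\E H(Y;\zeta)\le\tfrac12\,\E\|Y(\cdot+r_0\xi)-Y\|_{L^2(\T)}^2+3r_0^2\|Y\|^2.
\]
\end{lemma}
\begin{proof}
Let $\calG_\T=\{(w,\nabla w):w\in H^1(\T)\}$, with orthogonal projection $\Pi_\T$. Extension is an isometry from $L^2(Q)^{1+d}$ onto the fields that satisfy \eqref{eq:reflect}, and it maps $\calG$ onto those among them that lie in $\calG_\T$. The right-hand side of \eqref{eq:reflect} defines an isometric involution that preserves $\calG_\T$, and thus commutes with $\Pi_\T$. It follows that $\Pi_\T Y$ is the extension of $\Pi Y$. At the frequency $\omega$, the space $\calG_\T$ is spanned by $(1,i\omega)$. Therefore
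\[
\|\Pi Y\|^2=\sum_\omega\frac{a_\omega}{1+|\omega|^2},\qquad a_\omega=|\widehat g(\omega)-i\omega\cdot\widehat G(\omega)|^2\le(1+|\omega|^2)|\widehat Y(\omega)|^2.
\]

Fix $r$. The mean over $\xi$ of the bracket in \eqref{eq:H} is invariant under reflections of $X$ across the faces, so we may take $X$ uniform in $\T$. We have
\[
\E[\xi e^{ir\omega\cdot\xi}]=ir\omega\,e^{-r^2|\omega|^2/2},\qquad \E[(I-\xi\xi^T)e^{ir\omega\cdot\xi}]=r^2\omega\omega^Te^{-r^2|\omega|^2/2}.
\]
By Parseval's identity, the mean of the bracket is $r^2\sum_\omega a_\omega e^{-r^2|\omega|^2/2}$. Integrating against $e^{-r^2/2}\,dr/r$ over $[r_0,1/r_0]$, we obtain
\[
\E H(Y;\zeta)=\sum_\omega\frac{a_\omega}{1+|\omega|^2}\Big(e^{-r_0^2(1+|\omega|^2)/2}-e^{-(1+|\omega|^2)/(2r_0^2)}\Big).
\]
The last factor is at most $1$, and differs from $1$ by at most $1-e^{-r_0^2|\omega|^2/2}+3r_0^2$. Finally,
\[
2\sum_\omega|\widehat Y(\omega)|^2\big(1-e^{-r_0^2|\omega|^2/2}\big)=\E\|Y(\cdot+r_0\xi)-Y\|^2_{L^2(\T)}.\qedhere
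\]
\end{proof}

Resolving scales down to $r_0$ thus costs only the factor $T=\log(1/r_0)$ in \eqref{eq:H}. For this reason the following exponential bound is sufficient.

\begin{lemma}[variation along lines]\label{lem:variation}
For every $\Th\in\R^m$, each component of $\ol Z_\Th$ has total variation at most $2^{Cm^2}M$ on each line in $\R^d$.
\end{lemma}
\begin{proof}
There are at most $m$ hidden units, which we order by layers. In the ReLU case, each unit at most doubles the number of open intervals on which the activation pattern is constant. On each of the resulting $2^m$ or fewer intervals, the components of $Z_\Th$ are affine. The claim follows.

In the other cases, $\sigma'$ is a quadratic polynomial in $\sigma$. Hence the derivative of a unit along the line is a polynomial of degree at most $2m$ in that unit and the preceding ones. In other words, the units form a Pfaffian chain. Each component $z$ of $Z_\Th$ is a polynomial of degree at most $2m$ in this chain. Khovanskii's theorem \cite{Kh} states that a polynomial of degree $p$ in a univariate Pfaffian chain of length $l$ and degree $q$ has at most $2^{l(l-1)/2}p(p+q)^l$ nondegenerate zeros. By Sard's theorem, $z$ takes almost every value at most $2^{Cm^2}$ times. The variation of $\ol z$ is the integral of this count over $[-M,M]$.
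\end{proof}

\subsection{Convergence of the method}
Let $c_N=\frac1N\sum_if(X_i)^2-\|f\|^2$. This quantity does not depend on $\Th$ and plays no role in the minimization. We define
\[
\Delta_N=\sup_{\Th\in\R^m}\big|\calJ_N(\Th)-c_N-\calJ(\ol Z_\Th)\big|.
\]

\begin{theorem}[error estimate]\label{thm:conv}
In the setting of Section \ref{sec:method},
\begin{equation}\label{eq:Delta}
\E\Delta_N\le C\big((1+\beta)M^2+\|f\|^2\big)\frac{d^2m^2(m^2+\log N)}{\sqrt N}.
\end{equation}
Moreover, every $\widehat\Th$ with $\calJ_N(\widehat\Th)\le\inf_{\R^m}\calJ_N+\tau$ satisfies
\begin{equation}\label{eq:oracle}
\|\ol Z_{\widehat\Th}-Z_0\|^2\le C_{\alpha,\beta}\Big(\inf_{\Th\in\R^m}\|Z_\Th-Z_0\|^2+\|\ol Z_0-Z_0\|^2+\Delta_N+\tau\Big).
\end{equation}
\end{theorem}
\begin{proof}
We begin with the bias. Let $Y$ be $\ol U_\Th$ or $\ol V_\Th$, restricted to $Q$ and extended by \eqref{eq:reflect}. Along a coordinate direction, one period of a component of $Y$ consists of four copies of a function as in Lemma \ref{lem:variation}, joined by jumps of size at most $2M$. Translating one coordinate at a time, and using $d\le m$, we get
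\begin{equation}\label{eq:modulus}
\|Y(\cdot+y)-Y\|^2_{L^2(\T)}\le2^{Cm^2}M^2|y|\qquad\text{for all }y\in\R^d.
\end{equation}
By Lemma \ref{lem:twopoint} and \eqref{eq:J}, if $C_1$ is large enough then
\[
|\E\calJ_N(\Th)-\calJ(\ol Z_\Th)|\le2^{Cm^2}M^2e^{-T}\le M^2/N\qquad\text{for all }\Th.
\]

Next, let $g_\Th(\zeta)$ be the summand in \eqref{eq:JN} minus $f(X)^2$. Then $\calJ_N-c_N-\E\calJ_N=P_Ng_\Th-Pg_\Th$. Since $|Y|^2\le(d+1)M^2$, the Cauchy--Schwarz inequality gives $|H(Y;\zeta)|\le2T(d+1)M^2(2+|\xi|^2)$. Therefore
\[
|g_\Th|\le C\big((1+\beta)dM^2+\sqrt{\beta d}\,M|f(X)|+TdM^2(2+|\xi|^2)\big).
\]
The $L^2$ norm of the right-hand side is at most $C((1+\beta)Td^2M^2+\|f\|^2)$.

To apply (T1), we take as inputs $\zeta$, $Te^{-r^2/2}$, $\vL(X)$, $f(X)$, the reflected image of $X'$ in $Q$, and the signs produced by the reflections. Forward differentiation at two points computes $g_\Th$ with $Cdm$ operations, at most $2m$ of which are exponentials. Hence $\mathsf V\le Cm^4$, and (T2) gives \eqref{eq:Delta}.

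Finally, $\calJ(\ol Z_{\widehat\Th})\le\calJ(\ol Z_\Th)+2\Delta_N+\tau$ for every $\Th$. Truncation is $1$-Lipschitz, so $\|\ol Z_\Th-Z_0\|\le\|Z_\Th-Z_0\|+\|\ol Z_0-Z_0\|$. Estimate \eqref{eq:oracle} now follows from Lemma \ref{lem:coercive}.
\end{proof}

When $\bm b=0$ and $c=0$, the constants $\alpha,\beta$ can be chosen independently of $d$. Indeed, admissible pairs satisfy $(\vA\nabla u,\nabla u)=(\vA\nabla u-\vphi,\nabla u)-(\Div\vphi,u)$, and on the cube $\|u\|\le\|\nabla u\|$. Thus only the ellipticity bounds of $\vA$ enter \eqref{eq:coercive}.

\begin{corollary}[convergence]\label{cor:conv}
Consider architectures of strictly increasing sizes $m$ such that $\inf_\Th\|Z_\Th-Z_0\|\to0$. This holds, in particular, for one hidden layer of increasing width. Take $M=m$, $N=m^{16}$ and $\tau\to0$. Then, almost surely, $\ol Z_{\widehat\Th}\to Z_0$ in $L^2(\Omega)$ and $Z_{\widehat\Th}\to Z_0$ in measure.
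\end{corollary}
\begin{proof}
By \eqref{eq:Delta}, $\E\Delta_N=O(m^{-2})$. This is summable, so $\Delta_N\to0$ almost surely, and \eqref{eq:oracle} gives the first limit. The set where $Z_{\widehat\Th}\ne\ol Z_{\widehat\Th}$ has relative measure at most $\|\ol Z_{\widehat\Th}\|^2/M^2$, which gives the second.

As for one hidden layer, pairs that are smooth on $\ol\Omega$ are dense in $H^1(\Omega)\times H(\Div;\Omega)$. They are limits in $H^1$ of logistic or tanh networks \cite{Hornik}. Interpolating each neuron piecewise linearly, we see that they are also limits of ReLU networks.
\end{proof}

\section{General domains and other losses}\label{sec:general}

Let $\Omega$ be a bounded Lipschitz domain with $\GD=\partial\Omega$. We reduce the evaluation of $\calR$ to the cube. Choose finitely many bi-Lipschitz charts $\Phi_l\colon Q\to\Omega_l\subset\Omega$ and smooth functions $\vartheta_l$ with $\sum_l\vartheta_l^2=1$ on $\ol\Omega$. We require that the support of $\vartheta_l$ not meet the closure of $\Omega\setminus\Omega_l$, and that
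\[
|D^2\Phi_l(x)|\le C_\Omega/\dist(x,\partial Q).
\]
In the interior, affine charts will do. Where $\Omega$ lies above the graph of a Lipschitz function $\gamma$, we rescale the standard map $(y,s)\mapsto(y,C_\Omega s+\gamma_s(y))$, in which $\gamma_s$ is the mollification of $\gamma$ at scale $s$.

We introduce the matrices
\[
\bm P_l=\begin{pmatrix}\vartheta_l&0\\ \nabla\vartheta_l&\vartheta_lI\end{pmatrix},\qquad \bm C_l=\begin{pmatrix}1&0\\0&D\Phi_l^T\end{pmatrix},
\]
and the bounded operators
\[
\mathsf S_lY=\bm C_l\,\big((\bm P_lY)\circ\Phi_l\big),\qquad \mathsf T_lY=\bm P_l\,\big((\bm C_l^{-1}Y)\circ\Phi_l^{-1}\big),
\]
where $\mathsf T_lY$ is extended by zero to $\Omega$. With $\calG_Q=\{(w,\nabla w):w\in H^1_0(Q)\}$, we replace $\calR$ by
\[
\calR_\Omega(Z)=\sum_l\dist(\mathsf S_lU,\calG_Q)^2+\dist(\mathsf T_l^*V,\calG_Q^\perp)^2.
\]
In the discrete loss, we sample the residual at uniform points of $\Omega$. We sample each term of $\calR_\Omega(\ol Z_\Th)$ on $Q$ as in \eqref{eq:JN}, with $T$ doubled.

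\begin{theorem}[error estimate, Lipschitz domains]\label{thm:lip}
For the Dirichlet problem on a bounded Lipschitz domain and the loss just described, Theorem \ref{thm:conv} and Corollary \ref{cor:conv} hold, with constants that also depend on $\Omega$ and the charts.
\end{theorem}
\begin{proof}
On fields of the form $(u,\nabla u)$, the operators $\mathsf S_l$ and $\mathsf T_l$ correspond to $u\mapsto(\vartheta_lu)\circ\Phi_l$ and $w\mapsto\vartheta_l\,(w\circ\Phi_l^{-1})$. Hence $\mathsf S_l\calG\subset\calG_Q$ and $\mathsf T_l\calG_Q\subset\calG$. Moreover, $\sum_l\mathsf T_l\mathsf S_l=\sum_l\bm P_l^2=I$. These three facts show that $\dist(U,\calG)^2$ is equivalent to $\sum_l\dist(\mathsf S_lU,\calG_Q)^2$. Taking adjoints, we get
\[
\mathsf T_l^*\calG^\perp\subset\calG_Q^\perp,\qquad \mathsf S_l^*\calG_Q^\perp\subset\calG^\perp,\qquad \textstyle\sum_l\mathsf S_l^*\mathsf T_l^*=I,
\]
and the same argument applies to $V$. Thus $\calR_\Omega$ is equivalent to $\calR$, and Lemma \ref{lem:coercive} holds with other constants.

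Both $\mathsf S_l\ol U_\Th$ and $\mathsf T_l^*\ol V_\Th$ have the form $Y=\bm B\,(\ol Z_\Th\circ\Phi_l)$. Here $\bm B$ does not depend on $\Th$, and $|\bm B|+\dist(\cdot,\partial Q)|\nabla\bm B|\le C_\Omega$. The bounds for the envelope and the pseudo-dimension therefore change only by a factor $C_\Omega$.

It remains to replace \eqref{eq:modulus}. By Lemma \ref{lem:variation} and the invariance of $BV$ under bi-Lipschitz maps, $\ol Z_\Th\circ\Phi_l$ has $BV$ norm at most $C_\Omega2^{Cm^2}M$. For $0<\eta<1$, let $Y_\eta$ equal $Y$ at distance more than $\eta$ from $\partial Q$, and zero elsewhere. Then $\|Y-Y_\eta\|^2\le C_\Omega M^2\eta$, and $Y_\eta$ has $BV$ norm at most $C_\Omega2^{Cm^2}M/\eta$. Choosing $\eta=\sqrt{r_0}$, we find
\[
\E\|Y(\cdot+r_0\xi)-Y\|_{L^2(\T)}^2\le C_\Omega2^{Cm^2}M^2\sqrt{r_0}.
\]
Since $T$ has been doubled, the bias is at most $C_\Omega M^2/N$. The rest of both proofs is unchanged.
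\end{proof}

\begin{remark}[Deep Ritz method]
The same penalty applies to the energy used in \cite{EY}. Let $\Omega=Q$, $\bm b=0$, $c=0$ and $\lambda\ge1$. For $U=(g,G)$, set
\[
\mathcal E(U)=\tfrac12(\vA G,G)-(f,g)+\lambda\dist(U,\calG)^2.
\]
Write $Z_0=(U_0,V_0)$. Since $V_0\in\calG^\perp$,
\[
\mathcal E(U)-\mathcal E(U_0)=\tfrac12\big(\vA(G-\nabla u_0),G-\nabla u_0\big)+(V_0,U-\Pi U)+\lambda\|U-\Pi U\|^2.
\]
By the inequalities of Young and Poincar\'e, this lies between $C_{\vA}^{-1}\|U-U_0\|^2-\|V_0\|^2/\lambda$ and $C_{\vA}\lambda\|U-U_0\|^2+\|V_0\|^2/\lambda$. The proof of Theorem \ref{thm:conv} then gives the corresponding bound for $\ol U_{\widehat\Th}$, multiplied by $\lambda$ and with the additional term $C_{\vA}\|V_0\|^2/\lambda$.
\end{remark}

\section{One hidden layer: a method without regularization}\label{sec:shallow}

We now impose the boundary conditions strongly, in the spirit of \cite{BB}. Let $(v_\Th,\bm\psi_\Th)$ be a network with one hidden layer of $n$ neurons $\max\{\ell_j,0\}^k$, where $k\ge1$ and the $\ell_j$ are affine. Neurons with $\ell_j\equiv0$ are discarded. We set $u_\Th=\dD v_\Th$ and $\vphi_\Th=\DN\bm\psi_\Th$, and write $Z_\Th$ and $\calL(\Th)$ for the jet and the loss of this pair. Our hypothesis is the following.
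\begin{itemize}
\item[(A)] Up to a null set, $\Omega$ is the disjoint union of open convex sets $K_1,\dots,K_J$. The function $\dD$ and the matrix field $\DN$ are Lipschitz, they are polynomials of degree at most $k$ on each $K_l$, and $(u_\Th,\vphi_\Th)\in\calA$ for all $\Th$.
\end{itemize}
For the Dirichlet problem on a convex polytope with $J$ facets, one can take $\dD=\dist(\cdot,\partial\Omega)$ and $\DN=I$. For mixed conditions on the cube and $k\ge2$, one can take $\dD=\dist(\cdot,\GD)$ and a diagonal $\DN$, with $J\le2d$.

\subsection{Choice of the collocation points}

\begin{definition}[wedges]
Let $K$ be a bounded open convex set, let $\ell_1,\dots,\ell_n$ be nonzero affine functions, and let $\ell_0=1$. A wedge of $K$ is a nonempty set $K\cap\{\pm\ell_i>0\}\cap\{\pm\ell_j>0\}$, with $0\le i,j\le n$ and any choice of signs.
\end{definition}

There are at most $2n^2+1$ wedges of $K$, one of which is $K$ itself. The sets $K_l$ thus have at most $w=3Jn^2$ wedges in total. We define the \emph{local size} of the network by
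\[
h_\Th(x)=\min\{|W|/|\Omega|:\ W\text{ is a wedge of some }K_l\text{ and }x\in W\}.
\]
Since $1/h_\Th\le\sum_W|\Omega|\,1_W/|W|$, we have
\begin{equation}\label{eq:mass}
\frac1{|\Omega|}\int_\Omega\frac{dx}{h_\Th}\le w.
\end{equation}

For integers $s\ge1$, let $E_s(\Th)$ be the set of points where $2^{-s}<h_\Th\le2^{1-s}$ and no $\ell_j$ vanishes. At most $w$ of these sets are nonempty. Given a single sequence $X_1,X_2,\dots$ of independent uniform points in $\Omega$, we define
\begin{equation}\label{eq:LN}
\calL_N(\Th)=\sum_{s\ge1}\frac1{N_s}\sum_{\substack{i\le N_s\\ X_i\in E_s(\Th)}}|\vL Z_\Th+F|^2(X_i),\qquad N_s=Ns2^s.
\end{equation}
This is an unbiased estimator of $\calL(\Th)$. We call a point \emph{active} if it appears in the sum.

\subsection{An inverse inequality}
In this subsection we fix $K$ and $\ell_0,\dots,\ell_n$ as in the definition, and put $\chi_j=\sgn\ell_j$. We consider functions
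\begin{equation}\label{eq:class}
v=\sum_{j=0}^np_j\chi_j,
\end{equation}
where the $p_j$ are polynomials of degree at most $k$, and $k=0$ is allowed. Changing the signs of both $p_j$ and $\ell_j$ does not change $v$.

We use the Remez inequality of Brudnyi and Ganzburg \cite{BG}. Let $D\subset\R^e$ be bounded and convex, let $E\subset D$ have positive measure, and let $p$ be a polynomial of degree at most $k$. Then
\begin{equation}\label{eq:remez}
\sup_D|p|\le\Big(\frac{4e|D|}{|E|}\Big)^k\sup_E|p|,\qquad \sup_Dp^2\le\Big(\frac{8e|D|}{|E|}\Big)^{2k}\frac2{|E|}\int_Ep^2.
\end{equation}
The second form follows from the first, applied to the part of $E$ where $p^2$ is at most twice its mean.

We measure the distance between neurons by the pseudometric
\[
\varrho(i,j)=\min_\pm|K\cap\{\chi_i\ne\pm\chi_j\}|.
\]
In particular, $\varrho(i,0)$ is the volume of the smaller of the two sets $K\cap\{\pm\ell_i>0\}$. The norm of $v$ does not control the individual $p_i$, because nearby neurons can cancel. It does control their sum over an isolated cluster. Let $\Lambda=520d^2n$.

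\begin{lemma}[isolated clusters]\label{lem:cluster}
Let $I\subset\{1,\dots,n\}$, $i_0\in I$ and $t>0$ satisfy:
\begin{itemize}
\item[(a)] $|K\cap\{\chi_i\ne\chi_{i_0}\}|\le nt$ for all $i\in I$;
\item[(b)] $\varrho(i,j)\ge t$ for all $i\in I$ and $j\in\{1,\dots,n\}\setminus I$;
\item[(c)] $\varrho(i_0,0)\ge\Lambda t$.
\end{itemize}
Let $S$ be either a set $K\cap\{\chi_j\ne\chi_{i_0}\}$ of volume at most $nt$, or a set $K\cap\{\pm\ell_{i_0}>0\}$ of volume at most $2\Lambda t$. Then $P_I=\sum_{i\in I}p_i$ satisfies
\[
\sup_SP_I^2\le C^{k+1}d^{8k+1}n^{6k+4}\,\frac1t\int_Kv^2.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: coordinates.} Let $\mu=\varrho(i_0,0)$ and $a=\mu/2$. Choose volume-preserving affine coordinates $(y,s)\in\R^{d-1}\times\R$ in which $\chi_{i_0}=\sgn s$. Denote the sections of $K$ by $K^s=\{y:(y,s)\in K\}$, and scale the coordinates so that $\Sigma=K^0$ has measure $1$.

By the Brunn--Minkowski inequality, $|K^s|$ is log-concave, so $|K^s|\le\exp(\lambda s)$ for some $\lambda\in\R$. Each side of $\{s=0\}$ contains volume at least $\mu$, which forces $|\lambda|\le1/\mu$. Since $\int_0^a\exp(s/\mu)\,ds<\mu$, the set $K$ contains points with $s=a$ and with $s=-a$. After a shear and a translation in $y$, these points are $(0,\pm a)$. Then $0\in\Sigma$, and convexity gives
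\begin{equation}\label{eq:cones}
(1-|s|/a)\Sigma\subset K^s\ \text{ for }|s|\le a,\qquad K^s\subset(1+|s|/a)\Sigma\ \text{ for all }s.
\end{equation}
Set $b=130dnt$, so that $b\le a/(2d)$ by (c). The set $\Sigma'=(1-\frac1{2d})\Sigma$ has measure at least $\frac12$, and $\Sigma'\times(-b,b)\subset K$. The cylinder $D_0=(1+\frac1{2d})\Sigma\times[-b,b]$ has a base of measure at most $2$.

\emph{Step 2: nearby hyperplanes are flat graphs.} Suppose that $|K\cap\{\chi_j\ne\chi_{i_0}\}|\le nt$. For at least half of the points $y\in\Sigma'$, the functions $\chi_j(y,\cdot)$ and $\sgn$ differ on a subset of $(-b,b)$ of length at most $4nt<b$. This is possible only if $\ell_j(y,\cdot)$ is increasing and vanishes in $[-4nt,4nt]$. Hence $\chi_j=\sgn(s-s_j(y))$ with $s_j$ affine, and \eqref{eq:remez} gives
\begin{equation}\label{eq:flat}
\sup_\Sigma|s_j|\le64dnt\le b/2-t.
\end{equation}
By (a), this applies to every $j\in I$.

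\emph{Step 3: the region between two flat graphs.} Let $s',s''$ be affine functions of $y$, bounded by $b/2$ on $\Sigma$. We claim that the part of $K$ between their graphs lies in $D_0$ and has volume at most $4\sup_\Sigma|s'-s''|$.

For $\kappa\ge1$, any affine function $g$ satisfies $\sup_{\kappa\Sigma}|g|\le(2\kappa-1)\sup_\Sigma|g|$. By \eqref{eq:cones}, a point of $K$ between the graphs therefore has $|s|\le b/2+b|s|/a\le b/2+|s|/2$. Thus $|s|\le b$, and the point lies in $D_0$. On the base of $D_0$ we have $|s'-s''|\le2\sup_\Sigma|s'-s''|$, and the claim follows.

\emph{Step 4: many lines see the cluster isolated.} Let $\gamma=t/(80dn^2)$. Take $i\in I$, and $j\notin I$ such that $\ell_j$ depends on $s$. Let $s_j(y)$ be the zero of $\ell_j(y,\cdot)$. Suppose that $|s_i-s_j|\le\gamma$ on a subset of $\Sigma$ of measure at least $1/(4n^2)$. Then \eqref{eq:remez} gives $\sup_\Sigma|s_i-s_j|\le t/5$. By \eqref{eq:flat} and Step 3, $\varrho(i,j)\le4t/5$, which contradicts (b). There are at most $n^2$ such pairs $(i,j)$. Hence there is a set $\Sigma_*\subset\Sigma'$ of measure at least $\frac14$ on which $|s_i-s_j|>\gamma$ for all of them.

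\emph{Step 5: recovering $P_I$ from $v$.} Fix $y\in\Sigma_*$, and let
\[
O=\bigcup_{i\in I}\big(s_i(y)-\gamma,\ s_i(y)+\gamma\big)\subset(-b,b).
\]
On a connected component $(c,c')$ of $O$, every $\chi_j(y,\cdot)$ with $j\notin I$ is constant. Hence $v(y,\cdot)$ equals a polynomial $v^-$ on $(c,c+\gamma)$ and a polynomial $v^+$ on $(c'-\gamma,c')$, and
\[
v^+-v^-=2\sum_{i\in I:\ s_i(y)\in(c,c')}p_i(y,\cdot).
\]
We sum over the components, of which there are at most $n$, and apply \eqref{eq:remez} in one variable to each $v^\pm$. This gives
\[
\sup_{|s|\le b}P_I(y,s)^2\le n^2\Big(\frac{16b}\gamma\Big)^{2k}\frac2\gamma\int_{-b}^bv(y,s)^2\,ds.
\]
Let $E$ be $\Sigma_*\times(0,b)$ or $\Sigma_*\times(-b,0)$. Averaging over $y\in\Sigma_*$, we obtain
\[
\frac1{|E|}\int_EP_I^2\le C^{k+1}d^{4k+1}n^{6k+4}\,\frac1t\int_Kv^2,\qquad |E|\ge b/4.
\]
If $S$ is of the first kind, then $S\subset D_0$ by Steps 2 and 3, and we take $D=D_0$. If it is of the second kind, we take $D=S$ and choose $E\subset D$. In both cases $|D|/|E|\le32d$, and \eqref{eq:remez} completes the proof.
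\end{proof}

The separation $t$ in this lemma may be smaller than the diameter of the cluster, so no gap between scales is required. We can therefore apply it at every stage of a hierarchical clustering. Each application compares directly with $v$, and the constants do not accumulate.

\begin{theorem}[inverse inequality]\label{thm:inverse}
Let $K\subset\R^d$ be bounded, open and convex, and let $v$ be as in \eqref{eq:class}. If no $\ell_j$ vanishes at $x\in K$, then
\[
v(x)^2\le(Cdn)^{10(k+1)}\max_{W\ni x}\frac1{|W|}\int_Kv^2,
\]
where the maximum is taken over the wedges of $K$ that contain $x$.
\end{theorem}
\begin{proof}
All identities below hold away from the zero sets of the $\ell_j$. By combining terms, we may assume that $\varrho(i,j)>0$ for $i\ne j$. Give the pair $\{i,j\}$ the weight $\varrho(i,j)$ if $i,j\ge1$, and the pair $\{i,0\}$ the weight $\varrho(i,0)/\Lambda$. Start from the partition of $\{0,\dots,n\}$ into singletons. At each step, merge the two clusters joined by the lightest pair that is not inside a cluster, and call its weight $t$. These weights are nondecreasing, so the merged cluster is connected by pairs of weight at most $t$.

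Each cluster $I\not\ni0$ has a representative $i(I)$, and its signs are chosen so that $|K\cap\{\chi_j\ne\chi_{i(I)}\}|=\varrho(j,i(I))$ for $j\in I$. Just before a merge of weight $t$, every such cluster satisfies (a), (b) and (c). Indeed, (a) follows from the triangle inequality, and (b) and (c) from the minimality of $t$. We maintain a decomposition
\[
v=\text{polynomial}+\sum_{I\not\ni0}P_I\chi_{i(I)}+\text{remainders}.
\]

Suppose first that we merge two clusters $I,I'\not\ni0$ with representatives $i,i'$. Changing all signs in $I$ if needed, we have $|K\cap\{\chi_i\ne\chi_{i'}\}|\le nt$. For $j\in I$, it follows that $|K\cap\{\chi_j\ne\chi_{i'}\}|\le2nt<|K|/2$, where we used (c). Thus $i'$ is a valid representative of $I\cup I'$, and
\[
P_I\chi_i+P_{I'}\chi_{i'}=P_{I\cup I'}\chi_{i'}+P_I(\chi_i-\chi_{i'}).
\]
The last term is a remainder. It is supported on two wedges of total volume at most $nt$.

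Suppose next that we merge $I$, with representative $i$, into the cluster of $0$. There is a path from $i$ to $0$ along pairs of weight at most $t$. Hence $\varrho(i,0)\le nt+\Lambda t\le2\Lambda t$. Let $W$ be the smaller of the sets $K\cap\{\pm\ell_i>0\}$. Then $P_I\chi_i=\pm(2P_I1_W-P_I)$, which is a remainder plus a polynomial.

At the end of the process, $v=q_0+\sum_lq_l1_{W_l}$, with at most $2n$ wedges $W_l$ and polynomials $q_l$ of degree at most $k$. Each $W_l$ has volume at most $2\Lambda t$, where $t$ is the weight of the merge that produced it. By Lemma \ref{lem:cluster},
\[
\sup_{W_l}q_l^2\le\frac{\kappa_1}{|W_l|}\int_Kv^2,\qquad \kappa_1=C^{k+1}d^{8k+3}n^{6k+5}.
\]
The triangle inequality gives $\int_Kq_0^2\le9n^2\kappa_1\int_Kv^2$, and \eqref{eq:remez} gives $\sup_Kq_0^2\le2(8d)^{2k}|K|^{-1}\int_Kq_0^2$. Adding the terms that do not vanish at $x$, we obtain the claim with the constant $C^{k+1}d^{10k+3}n^{6k+7}$.
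\end{proof}

\subsection{Convergence of the method}

\begin{theorem}[relative accuracy and quasi-optimality]\label{thm:shallow}
Assume {\rm(A)} and one of the following conditions.
\begin{itemize}
\item[(i)] The data $\vA,\bm b,c,f$ are polynomials of degree at most $k$ on each $K_l$. In this case, set $\varkappa=1$ and $f_*=0$.
\item[(ii)] The coefficients are bounded and measurable, and $f\in L^\infty(\Omega)$. In this case, set $\varkappa=\beta/\alpha$ and $f_*=\|f\|_{L^\infty}$.
\end{itemize}
Let $\eps\in(0,\frac12]$ and $\theta,\delta\in(0,1]$, and suppose that
\[
N\ge\frac{\Xi}{\eps^2\theta}\log\frac{\Xi}{\theta\delta},\qquad \Xi=C_k\,\varkappa\,J^3(dn)^{30k+16}.
\]
Then the following statements hold with probability at least $1-\delta$. For all $\Th\in\R^m$,
\begin{equation}\label{eq:relative}
|\calL_N(\Th)-\calL(\Th)|\le\eps\big(\calL(\Th)+\theta f_*^2\big),
\end{equation}
and at most $15Jn^2N\log_2(2/\min h_\Th)$ points are active. Every $\widehat\Th$ with $\calL_N(\widehat\Th)\le\inf_{\R^m}\calL_N+\tau$ satisfies
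\begin{equation}\label{eq:cea}
\|Z_{\widehat\Th}-Z_0\|^2\le\frac{3\beta}\alpha\inf_{\Th\in\R^m}\|Z_\Th-Z_0\|^2+\frac2\alpha\big(\theta f_*^2+\tau\big).
\end{equation}
\end{theorem}
\begin{proof}
Let $R_\Th=\vL Z_\Th+F$ and $\kappa=(Cdn)^{30k+10}$. We claim that
\begin{equation}\label{eq:pointwise}
|R_\Th|^2\le6\varkappa\kappa\big(\calL(\Th)+f_*^2\big)/h_\Th\qquad\text{on every }E_s(\Th).
\end{equation}
In case (i), the components of $R_\Th$ have the form \eqref{eq:class} on each $K_l$, with degree at most $3k$, and Theorem \ref{thm:inverse} applies to them. In case (ii), it applies to the components of $Z_\Th$, so that $|R_\Th|^2\le2\beta\kappa\|Z_\Th\|^2/h_\Th+2f_*^2$. By \eqref{eq:coercive}, $\alpha\|Z_\Th\|^2\le2\calL(\Th)+2f_*^2$. Since $h_\Th\le1$, the claim follows.

For each $s$, consider the two classes formed, as $\Th$ ranges over $\R^m$, by the functions
\[
\frac{1_{E_s(\Th)}|R_\Th|^2}{6\varkappa\kappa2^s(\calL(\Th)+f_*^2)}\qquad\text{and}\qquad1_{E_s(\Th)},
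\]
with the convention $0/0=0$. By \eqref{eq:pointwise}, they take values in $[0,1]$. To bound their pseudo-dimensions, we enlarge the classes by treating the denominator and the volumes of the wedges as free parameters. The inputs are $x$, the index of the set $K_l$ that contains it, and the values at $x$ of the data and of $\dD$, $\DN$ and their first derivatives. The numbers of parameters and of operations are both at most $C_kJn^2d^2$, and there are no exponentials. By (T1), $\mathsf V\le C_kJ^2n^4d^4$.

We apply (T3) to both classes with the sample $X_1,\dots,X_{N_s}$, accuracy $\eps/2$, failure probability $\delta2^{-s-1}$, and
\[
\eta=\frac{\theta2^{-s}}{6\varkappa\kappa w}.
\]
The required sample size is at most $Cs2^s\eps^{-2}\theta^{-1}\varkappa\kappa w\mathsf V\log(6\varkappa\kappa w/(\theta\delta))$, which does not exceed $N_s$. With probability at least $1-\delta$, the conclusion of (T3) thus holds for all $s$ and both classes.

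On this event, the term of index $s$ in \eqref{eq:LN} differs from $\|1_{E_s}R_\Th\|^2$ by at most
\[
\frac\eps2\Big(\|1_{E_s}R_\Th\|^2+\frac\theta w\big(\calL(\Th)+f_*^2\big)\Big).
\]
Empty sets $E_s$ contribute no error, and there are at most $w$ others. Summing, we obtain \eqref{eq:relative}.

The number of active points in $E_s$ is at most $Ns(2^{s+1}|E_s|/|\Omega|+1)$. On $E_s$ we have $2^s\le2/h_\Th$. By \eqref{eq:mass}, the total is at most $5wN\log_2(2/\min h_\Th)$.

Finally, \eqref{eq:relative} gives $\calL(\widehat\Th)\le3\calL(\Th)+2\theta f_*^2+2\tau$ for all $\Th$. Since $\calL(\Th)=\|\vL(Z_\Th-Z_0)\|^2$, estimate \eqref{eq:cea} follows from \eqref{eq:coercive}.
\end{proof}

In case (i) we may take $\theta=1$. The required $N$ then depends neither on the accuracy attained by the network nor on the coefficients. In particular, it is uniform in the contrast of an interface problem and in the small parameter of a singularly perturbed one. A thin layer in the network affects the number of active points only through the logarithm of $\min h_\Th$.

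\section{Concluding remarks}\label{sec:conclusion}

We have shown that bounds on the weights are not needed to exclude the almost-everywhere solutions of \cite{BB}. For deep networks, in the settings of Sections \ref{sec:method} and \ref{sec:general}, it suffices to truncate the jet and to sample pairs of points at all scales. For one hidden layer of ReLU$^k$ neurons, under the hypotheses of Theorem \ref{thm:shallow}, it suffices to sample the wedges.

\begin{remark}[truncation and depth]\label{rem:hard}
Theorem \ref{thm:conv} controls the truncated jet, while Theorem \ref{thm:shallow} controls the network itself. The usual reduction from satisfiability (cf. \cite{Katz}) explains this difference. Take a 3-CNF formula in $d$ variables, and represent its literals by $x_i$ or $1-x_i$. For each clause, let $z_j(x)$ be the sum of its three literals. Let $\eta$ be the sum of the hat functions of height $1$ and radius $\frac18$ centered at $\frac14$ and $\frac34$. The function
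\[
u(x)=\Big(1-\sum_i\big(1-\eta(x_i)\big)-\sum_j\big(10-8z_j(x)\big)_+\Big)_+
\]
is a ReLU network with two hidden layers, and belongs to $H_0^1(Q)$. If $u(x)>0$, then rounding $x$ to $\{\frac14,\frac34\}^d$ gives a satisfying assignment. Conversely, $u=1$ at every such assignment. After multiplication by a number with polynomially many digits, either $u=0$ or $\|u\|\ge1$, according to the satisfiability of the formula. Taking $f=0$, we see that no loss computable in randomized polynomial time can distinguish zero error from error at least one for all such networks, unless $\mathrm{NP}\subset\mathrm{BPP}$.
\end{remark}

\begin{remark}[computational cost]
Our theorems count the points at which the network and the data are evaluated, and we have not optimized the exponents. The long sequence in \eqref{eq:LN} serves to define one loss for all parameters at once. For a given $\Th$, one would instead draw points directly from the wedges. These are convex, so random walks provide approximate samples and volumes in polynomial time \cite{DFK}. We have not analyzed the effect of these approximations. We have also not shown that a descent method finds approximate global minimizers of \eqref{eq:JN} or \eqref{eq:LN}. However, \eqref{eq:Delta} and \eqref{eq:relative} are uniform in $\Th$, so they apply to the output of any optimizer.
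\end{remark}

\end{document}
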